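# Skipped BFGS updates in a nonmonotone trust-region line search method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common safeguard for the BFGS formula is to skip the update when the curvature along the step is not positive. We ask how often this can happen in the method of Ahookhosh, Amini and Peyghami, with exactly solved subproblems. We keep the standing assumptions of that method: a $C^2$ objective, a bounded level set, and bounded, uniformly positive definite matrices. The answer depends on the radius rule.

If every very successful step enlarges the radius by a fixed factor, up to a cap, then the skipped updates have density zero and the iterates converge R-superlinearly to a stationary point. If the Hessian is also Hölder continuous, only finitely many updates are skipped and the convergence is Q-superlinear. No convexity, nonsingularity or Łojasiewicz inequality is needed.

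If enlargement is optional, as in the original method, these conclusions can all fail. For backtracking factor $1/2$ and a sufficiently small radius reduction constant, we construct a run on $\mathbf R^3$, with Lipschitz Hessian, that makes only $O(\log k)$ updates in $k$ iterations and accumulates on a closed curve.

*Keywords:* Unconstrained optimization; Trust-region method; Nonmonotone technique; Skipped BFGS update; Superlinear convergence

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1}$$

where $f$ is twice continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $G_k=\nabla^2f(x_k)$. A trust-region method takes its trial step $d_k$ from the subproblem

$$\text{minimize } q_k(d)=g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\delta_k. \tag{2}$$

Nocedal and Yuan [2] proposed to backtrack along a rejected step, so that (2) is solved once per iterate. Ahookhosh, Amini and Peyghami [1] combined this idea with a weighted form of the nonmonotone term of Grippo, Lampariello and Lucidi [3]. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, their implementation uses

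$$B_{k+1}=\begin{cases}B_k-\dfrac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\dfrac{y_ky_k^T}{s_k^Ty_k},& s_k^Ty_k>0,\\[2mm] B_k,& s_k^Ty_k\le0.\end{cases} \tag{3}$$

Their global analysis assumes that the matrices $B_k$ are bounded and uniformly positive definite. Their superlinear result [1, Theorem 3.6] adds four hypotheses: the iterates converge, the Hessian at the limit is positive definite, the trust region is inactive, and the Dennis–Moré condition [6] holds.

The usual objection to (3) is that skips may be too frequent for the matrices to learn the curvature [4, Section 6.1]. Spectral bounds appear to say nothing about this, since a skip preserves them trivially. We therefore ask: *under the assumptions of [1], how often can the update be skipped?*

The classical superlinear theory of BFGS [5–7] and its quantitative versions [8,9] assume strong convexity, at least near the solution. The second case of (3) then does not arise there. On nonconvex functions BFGS can fail to converge [10–12]. Li and Fukushima [13] obtain global convergence by a cautious skipping rule, and Rahbarnia, Monnet and Orban [14] give complexity bounds for a modified method that detects nonpositive curvature. We know of no result that limits the frequency of skips in (3) without local convexity.

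In this paper we show that the answer depends on the radius rule.

* If the radius must grow after very successful steps, then skips come in blocks of bounded length and have density zero (Theorem 3.3), and the iterates converge R-superlinearly. With a Hölder continuous Hessian the skips stop altogether. Three of the four extra hypotheses of [1, Theorem 3.6] then become conclusions, and positive definiteness of the limiting Hessian is unnecessary (Theorem 3.4).
* If the radius is merely allowed to grow, as in [1], then for suitable parameters almost every update can be skipped and the iterates need not converge (Theorem 4.1).

We control the performed updates with the potential function of Rodomanov and Nesterov [8], which descends from that of Byrd and Nocedal [7]. The potential gives no information about skipped iterations, and their analysis is our contribution. The main idea is that a long block of skips reveals a descent direction of zero curvature. The update ending the block lowers the model curvature in that direction. This forces another long block, in which the gradient is larger in the $B_k^{-1}$-norm.

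Section 2 states the algorithm and its basic properties. Section 3 contains the convergence analysis, Section 4 the counterexample, and Section 5 some conclusions.

## 2. The algorithm and its properties

Fix an integer $N\ge0$. For any $\eta_k\in[0,1]$ and integers $0\le N_k\le\min\{k,N\}$, set

$$R_k=\eta_k\max_{0\le j\le N_k}f_{k-j}+(1-\eta_k)f_k,\qquad p_k=-q_k(d_k),\qquad \hat\rho_k=\frac{R_k-f(x_k+d_k)}{p_k}.$$

**Algorithm 1** (the method of [1], with exact subproblem solutions and initial steplength 1).

1. *Initialization.* Choose $x_0$, $B_0\succ0$, $0<\delta_0<\bar\delta$, $0<\mu_1\le\mu_2<1$, $\rho\in(0,1)$, $\beta\in(0,1/2)$ and $c>0$.
2. *Trial step.* Stop if $g_k=0$. Otherwise let $d_k$ solve (2).
3. *Accepted step.* If $\hat\rho_k\ge\mu_1$, set $x_{k+1}=x_k+d_k$. Choose $\delta_{k+1}\in[\delta_k,\bar\delta)$ if $\hat\rho_k\ge\mu_2$, and $\delta_{k+1}=\delta_k$ otherwise.
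4. *Rejected step.* If $\hat\rho_k<\mu_1$, let $\alpha_k$ be the first $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\alpha d_k)\le R_k+\beta\alpha g_k^Td_k. \tag{4}$$
Set $x_{k+1}=x_k+\alpha_kd_k$ and $\delta_{k+1}=\min\{c\|s_k\|,\delta_k\}$.
5. *Matrix update.* Apply (3), increase $k$ and return to Step 2.

We consider infinite runs only. An index $k$ is an *update* if $s_k^Ty_k>0$ and a *skip* otherwise. The set of updates is denoted by $U$. The assumptions of [1] are as follows.

**(H1)** The level set $\mathcal L=\{x:f(x)\le f_0\}$ is bounded.

**(H2)** $B_k\succeq mI$ for all $k$ and some $m>0$.

**(H3)** $\|B_k\|\le M$ for all $k$ and some $M$.

Throughout Sections 2 and 3 we assume (H1)–(H3) and the following form of Step 3.

**(H4)** There are $\gamma>1$ and $\hat\delta\in(0,\bar\delta)$ such that $\delta_{k+1}\ge\min\{\gamma\delta_k,\hat\delta\}$ whenever $\hat\rho_k\ge\mu_2$.

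**Remark 2.1.** By [4, Theorem 4.1], a feasible $d_k$ solves (2) exactly when

$$(B_k+\lambda_kI)d_k=-g_k,\qquad\lambda_k\ge0,\qquad\lambda_k(\delta_k-\|d_k\|)=0. \tag{5}$$

Hence $\|d_k\|\le\|g_k\|/m$ and $-g_k^Td_k\ge\max\{p_k,m\|d_k\|^2\}$. Comparison with the Cauchy point gives

$$p_k=\tfrac12d_k^TB_kd_k+\lambda_k\|d_k\|^2\ge\tfrac12\|g_k\|\min\{\delta_k,\|g_k\|/M\}. \tag{6}$$

Since $f_{k+1}\le R_k$, the iterates stay in $\mathcal L$. All iterates and trial points therefore lie in a compact convex set $\Omega$. Let $L>0$ bound $\|\nabla^2f\|$ on $\Omega$, and let $\omega$ be the modulus of continuity of $\nabla^2f$ there. We write

$$W_k=B_k^{-1},\qquad \nu_k^2=g_k^TW_kg_k,\qquad \theta_k=\frac{\|y_k-B_ks_k\|}{\|s_k\|},\qquad\varepsilon_k=\omega(\|d_k\|).$$

We also set $\bar G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Then $y_k=\bar G_ks_k$, so

$$\|g_{k+1}\|\le(1+L/m)\|g_k\|. \tag{7}$$

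The letter $C$ denotes positive constants independent of the iteration indices.

**Lemma 2.1.** *There is $\kappa>0$ such that $\delta_k\ge\kappa\|g_k\|$ for all $k$, and*

$$\kappa\sum_{t=i}^{l}\|g_t\|^2\le f_i-f_l+C\|g_i\|^2\qquad(i\le l). \tag{8}$$

*In particular, $g_k$, $\nu_k$ and $\varepsilon_k$ tend to zero.*

**Proof.** Since $R_k\ge f_k$, condition (4) holds for $\alpha\le\min\{1,m/L\}$. Thus $\alpha_k\ge\underline\alpha:=\min\{1,\rho m/L\}$.

Suppose $\hat\rho_k<\mu_2$. Taylor's theorem gives $\mu_2p_k>p_k-\frac L2\|d_k\|^2$, so $\lambda_k\le L/(2-2\mu_2)$ by (6). Then $\|g_k\|\le C\|d_k\|$ by (5). Since $\delta_{k+1}\ge\min\{1,c\underline\alpha\}\|d_k\|$, (7) yields $\|g_{k+1}\|\le C\delta_{k+1}$.

If $\hat\rho_k\ge\mu_2$, then (H4) gives

$$\frac{\|g_{k+1}\|}{\delta_{k+1}}\le\max\left\{\frac1\gamma\Big(\frac{\|g_k\|}{\delta_k}+L\Big),\ \frac{\sup_j\|g_j\|}{\hat\delta}\right\}.$$

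The two cases show that $\|g_k\|/\delta_k$ is bounded. By (6), there is $\kappa'>0$ with

$$f_{k+1}\le R_k-\min\{\mu_1,\beta\underline\alpha\}p_k\le R_k-\kappa'\|g_k\|^2 .$$

To prove (8), we follow the maxima backwards, in the spirit of [3]. Put $l_0=l$. While $l_r>i+N$, choose $l_{r+1}\in[l_r-1-N,l_r-1]$ with

$$f_{l_r}\le f_{l_{r+1}}-\kappa'\|g_{l_r-1}\|^2.$$

The process stops at some $l_R\in[i,i+N]$, and $f_{l_R}\le f_i+C\|g_i\|^2$ by (7). Every $t\in[i,l]$ lies at most $2N+1$ places after $i$ or after one of the indices $l_r-1$ with $r<R$. Hence (7) gives

$$\sum_{t=i}^l\|g_t\|^2\le C\Big(\|g_i\|^2+\sum_{r<R}\|g_{l_r-1}\|^2\Big)\le C\Big(\|g_i\|^2+\frac{f_{l_R}-f_l}{\kappa'}\Big).$$

This proves (8). Taking $i=0$ shows that $g_k\to0$. □

The next lemma excludes long periods of geometric growth of the gradient.

**Lemma 2.2.** *For every $\sigma>1$ there is $C_\sigma$ such that $\|g_l\|\le C_\sigma\sigma^{l-i}\|g_i\|$ whenever $i\le l$.*

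**Proof.** Suppose not. Then, along a subsequence of indices $i\to\infty$,

$$\max_{l\ge i}\ \sigma^{i-l}\|g_l\|/\|g_i\|\to\infty\qquad\text{and}\qquad G_i\to H.$$

Since $H$ is symmetric, there is $A>0$ with $-\frac12z^THz\le\kappa A\|Hz\|^2$ for all $z$. Lowering $\sigma$ preserves the divergence above, so we may assume $\sigma^2<1+1/A$.

Let $l=l(i)$ attain the maximum, and put $a=\|g_l\|$. Then $a\to0$, $\|g_i\|=o(a)$, and $\|g_t\|\le\sigma^{t-l}a$ for all $t\ge i$. For fixed $j\ge0$, summing the steplengths shows that $z=x_{l+j}-x_i$ is $O(a)$. Consequently $g_{l+j}=Hz+o(a)$ and

$$f_i-f_{l+j}=-\tfrac12z^THz+o(a^2)\le\kappa A\|g_{l+j}\|^2+o(a^2).$$

Pass to a subsequence on which $\|g_{l+j}\|^2/a^2\to w_j$ for every $j\ge0$. Then $w_0=1$ and $w_j\le\sigma^{2j}$. By (8), the sums $S_j=w_0+\dots+w_j$ satisfy $S_j\le Aw_j$. Hence $S_j\ge(1+1/A)S_{j-1}$, and so $(1+1/A)^j\le A\sigma^{2j}$ for all $j$. This contradicts the choice of $\sigma$. □

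**Lemma 2.3.** *For $i\le l$,*

$$\sum_{k\in U\cap[i,l]}\theta_k^2\le C\Big(1+\sum_{k=i}^l\varepsilon_k\Big). \tag{9}$$

**Proof.** Let $\Phi(B,H)=\operatorname{tr}(B^{-1}H)+\ln\det B$. Up to a term independent of $B$, this is the augmented log-det barrier of [8]. In this form it makes sense for every symmetric $H$.

For $k\in U$, drop the subscript and put

$$r=\frac{s^Ty}{s^TBs}\in(0,L/m],\qquad v=\frac{y^TWy}{s^TBs}-r^2\ge0.$$

The updated matrix satisfies $\det B_+=r\det B$ and

$$W_+=\Big(I-\frac{sy^T}{s^Ty}\Big)W\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.$$

Since $y=\bar Gs$, we get $\operatorname{tr}(W_+\bar G)=\operatorname{tr}(W\bar G)-y^TWy/s^Ty+1$. Therefore

$$\Phi(B,\bar G)-\Phi(B_+,\bar G)=\frac vr+r-1-\ln r\ge\frac{v+(r-1)^2}{C}.$$

Moreover,

$$v+(r-1)^2=\frac{(y-Bs)^TW(y-Bs)}{s^TBs}\ge\frac{\theta^2}{M^2}.$$

At a skip, $B_k$ does not change. At every iteration, replacing $\bar G_k$ by $G_k$ or $G_{k+1}$ changes $\Phi$ by at most $n\varepsilon_k/m$. Since $\Phi(B_k,G_k)$ is bounded, summation gives (9). □

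## 3. Convergence analysis

Put $\tau=(1-\mu_2)m/2$, and call an update *poor* if $\theta_k>\tau$. Using Lemma 2.2 with $\sigma=\sqrt\gamma$, fix an integer $T_0\ge1$ such that

$$\|g_k\|/m\le\kappa\gamma^{T_0}\|g_{k-T_0}\|\qquad(k\ge T_0). \tag{10}$$

Fix $k_0>T_0$ such that $\varepsilon_k\le\tau/4$ and $\|g_k\|\le m\hat\delta$ for all $k\ge k_0-T_0$. An index $k$ is *regular* if $k\ge k_0$ and none of $k-T_0,\dots,k$ is a poor update. All other indices are *irregular*.

**Lemma 3.1.**

(a) *If $k$ is regular, then $\hat\rho_k\ge\mu_2$, $s_k=d_k=-W_kg_k$ and $d_{k+1}=-W_{k+1}g_{k+1}$.*

(b) *If $k$ is a regular update, then $\|g_{k+1}\|\le\theta_k\|g_k\|/m\le\frac12\|g_k\|$.*

(c) *If $k$ is a regular skip, then $\nu_{k+1}^2\ge\nu_k^2+y_k^TW_ky_k$, and $k+1$ is a regular skip or a poor update.*

(d) *There is an integer $K$ such that, for every $T$, each sufficiently late interval of length $T$ contains at most $K$ irregular indices.*

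**Proof.** Suppose that $j\ge k_0-T_0$ is not a poor update. Whether it is an update or a skip, $d_j^T\bar G_jd_j\le d_j^TB_jd_j+\tau\|d_j\|^2$. By Taylor's theorem and (6),

$$f_j-f(x_j+d_j)\ge p_j-\tfrac12(\tau+\varepsilon_j)\|d_j\|^2\ge(1-2\tau/m)p_j=\mu_2p_j.$$

Thus $\hat\rho_j\ge\mu_2$. If $k\ge k_0$ and none of $k-T_0,\dots,k-1$ is poor, then (H4), Lemma 2.1 and (10) give $\delta_k\ge\|g_k\|/m$, so $d_k=-W_kg_k$. Applying this to $k$ and $k+1$ proves (a). Part (b) follows from $g_{k+1}=y_k-B_ks_k$.

At a regular skip,

$$\nu_{k+1}^2=\nu_k^2-2s_k^Ty_k+y_k^TW_ky_k,$$

which gives the inequality in (c). If $k+1$ is not poor, it is regular. Suppose it were an update. Since $B_{k+1}=B_k$ and $g_{k+1}=-(B_k-\bar G_k)s_k$, we would have

$$\nu_{k+1}^2=s_k^T(B_{k+1}-\bar G_k)s_{k+1}\le(\tau+\varepsilon_k+\varepsilon_{k+1})\|s_k\|\|s_{k+1}\|\le\tfrac34\nu_k\nu_{k+1}.$$

This contradicts $\nu_{k+1}\ge\nu_k$ and proves (c).

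Each poor update makes at most $T_0+1$ indices irregular. Thus (d) follows from (9) and $\varepsilon_k\to0$. □

A *stretch* is a maximal interval of integers $[a,b)$ consisting of regular skips. Its *level* is $\nu_a$. Every stretch is finite, because $\nu_k$ is nondecreasing on it while $\nu_k\to0$. By Lemma 3.1, its right endpoint $b$ is a poor update with $d_b=-W_bg_b$.

**Lemma 3.2.** *Let $[a_i,b_i)$ be stretches whose lengths tend to infinity. After passing to a subsequence, there are stretches $[a_i',b_i')$ such that*

$$0<a_i'-b_i=O(1),\qquad b_i'-a_i'\to\infty,\qquad\nu_{a_i'}>\nu_{a_i}.$$

**Proof.** We suppress the index $i$, noting that $b\to\infty$. By Lemma 3.1(c), (7) and a diagonal argument, we may assume that

$$G_b\to H,\qquad B_b\to B,\qquad g_{b+j}/\nu_b\to u_j\quad(j\in\mathbf Z).$$

Since the steps tend to zero, $\bar G_{b+j}\to H$ for each fixed $j$. Let $W=B^{-1}$ and $\|u\|_W^2=u^TWu$. Then $\|u_0\|_W=1$.

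*Step 1: a direction of zero curvature.* For $j<0$, Lemma 3.1 gives

$$u_{j+1}=(I-HW)u_j,\qquad\|u_{j+1}\|_W^2\ge\|u_j\|_W^2+\|HWu_j\|_W^2.$$

Hence $HWu_j\to0$ as $j\to-\infty$. The operator $HW$ is self-adjoint for the $W$-inner product. Let $u$ be the $W$-orthogonal projection of $u_0$ onto its kernel. Then $u_j\to u$ as $j\to-\infty$.

Each eigencomponent of $u_j-u$ is zero or a geometric sequence, so this convergence is geometric. On the other hand, Lemma 2.2 gives $\|u_0\|\le C_\sigma\sigma^{|j|}\|u_j\|$ for every $\sigma>1$. Therefore $u\ne0$.

Put $e=\|u\|_W^2>0$ and $z=Wu$. Then

$$Hz=0,\qquad z^TBz=z^Tu_0=e,\qquad\limsup\nu_a^2/\nu_b^2\le e. \tag{11}$$

The last inequality holds because $\nu_k$ is nondecreasing on the stretch.

*Step 2: the level rises.* For fixed $j\ge0$ we have $g_{b+j}-g_b=H(x_{b+j}-x_b)+o(\nu_b)$. Thus

$$z^Tu_j=e\qquad(j\ge0). \tag{12}$$

At an update $k=b+j$, the secant equation and (H2) give $s_k^Ty_k=s_k^TB_{k+1}s_k\ge m\|s_k\|^2$. The positive term in (3) therefore adds to $z^TB_kz$ only

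$$\frac{(z^Ty_k)^2}{s_k^Ty_k}\le\frac{\|\bar G_kz\|^2}{m}=o(1).$$

At $k=b$ the step is parallel to $W_bg_b$, so the negative term in (3) subtracts $(z^Tg_b)^2/\nu_b^2\to e^2$. Consequently $\limsup z^TB_{b+j}z\le e-e^2$ for each $j\ge1$. In particular, $e<1$ by (H2). The Cauchy–Schwarz inequality and (12) now give

$$\liminf\frac{\nu_{b+j}^2}{\nu_b^2}\ge\frac{e^2}{e-e^2}>e\qquad(j\ge1). \tag{13}$$

*Step 3: another long stretch follows.* Every index is irregular, a regular update or a regular skip. By a further diagonal argument, we may assume that for each $j\ge0$ the type of $b+j$ is eventually independent of $i$. By Lemma 3.1(d), at most $K$ values of $j$ have irregular type.

If all large $j$ were regular updates, Lemma 3.1(b) would give $u_j\to0$, contrary to (12). So some $j$ beyond the last irregular one is a regular skip. By Lemma 3.1(c), so are all later $j$.

Let $j_0$ be the least integer such that every $j\ge j_0$ is a regular skip. Since $b$ is poor, $j_0\ge1$. Then $a'=b+j_0$ begins a stretch whose length tends to infinity. By (11) and (13), its level eventually exceeds $\nu_a$. □

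**Theorem 3.3.** *Suppose that (H1)–(H4) hold. Then the number of consecutive skips is bounded. The number of indices below $k$ that are not regular updates, and hence the number of skips below $k$, is*

$$O\Big(1+\sum_{j<k}\varepsilon_j\Big)=o(k). \tag{14}$$

**Proof.** Suppose that the lengths of the stretches are unbounded. For each integer $T$, use Lemma 3.1(d) to fix an index beyond which every interval of length $(K+1)T$ contains at most $K$ irregular indices. Consider the stretches of length at least $T$ that begin beyond this index. Their levels tend to zero, so we can select the last one of maximal level. Every later stretch of at least the same level then has length less than $T$.

Apply Lemma 3.2 to the selected stretches, then to their successors, and so on, $K$ times in all. Along a subsequence $T\to\infty$, each selected stretch is followed by $K$ stretches of higher level, separated by gaps of length $O(1)$. Each of these $K$ stretches is shorter than $T$. The right endpoints of all $K+1$ stretches are thus irregular indices in an interval of length $KT+O(1)$. For large $T$ this is a contradiction.

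Hence the stretches have bounded length. In a block of skips beyond $k_0$, all indices after the first $T_0$ are regular. So these blocks also have bounded length.

By (9), the number of irregular indices below $k$ satisfies (14). Each stretch ends at an irregular index, so the number of regular skips satisfies (14) as well. □

**Theorem 3.4.** *Suppose that (H1)–(H4) hold. Then $x_k$ converges to a stationary point $x^*$, and*

$$\|g_k\|^{1/k}\to0,\qquad\|x_k-x^*\|^{1/k}\to0.$$

*Suppose also that $\int_0^1\omega(t)t^{-1}dt<\infty$, as is the case when $\nabla^2f$ is locally Hölder continuous. Then only finitely many updates are skipped, $s_k=d_k=-B_k^{-1}g_k$ for all large $k$, and*

$$\frac{\|(B_k-\nabla^2f(x^*))d_k\|}{\|d_k\|}\to0,\qquad\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to0. \tag{15}$$

**Proof.** Let $v_k=k-o(k)$ be the number of regular updates below $k$. Apply Lemma 3.1(b) at these indices and (7) at the others. The arithmetic–geometric mean inequality and (9) give, for large $k$,

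$$\|g_k\|\le\|g_0\|(1+L/m)^{k-v_k}\left(\frac{C\big(1+\sum_{j<k}\varepsilon_j\big)}{v_k}\right)^{v_k/2}.$$

The fraction tends to zero, so $\|g_k\|^{1/k}\to0$. Since $\|s_k\|\le\|g_k\|/m$, the first assertions follow.

For large $k$ we now have $\|d_k\|\le2^{-k}$. The integral condition therefore gives $\sum\varepsilon_k<\infty$. By (14), all large indices are regular updates, and $\theta_k\to0$ by (9). This proves the first limit in (15).

Finally, $\|g_{k+1}\|/\|g_k\|\to0$ by Lemma 3.1(b), and $\|g_k\|/M\le\|s_k\|\le\|g_k\|/m$ for large $k$. Hence $\|s_{k+1}\|/\|s_k\|\to0$. It follows that $\|x_k-x^*\|/\|s_k\|\to1$, which gives the second limit. □

**Remark 3.1.** The limiting Hessian can be singular or indefinite. Take $f(t,z)=\cosh t+\psi(z)$ with $\psi$ smooth and coercive, let $z_0$ be any stationary point of $\psi$, and let $B_0=I$. Only $t$ moves, and (H1)–(H3) hold.

**Remark 3.2.** The proofs also apply with $\delta_k\equiv\infty$, in which case the radius estimates are trivial. Taking $\mu_1=\mu_2=2\beta$, we obtain both theorems, under (H1)–(H3), for the line search BFGS method with backtracking (4) and update (3).

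## 4. A run in which almost every update is skipped

We now drop (H4) and keep the radius rule of [1].

**Theorem 4.1.** *Let $\rho=1/2$, and let $\mu_1,\mu_2,\beta,\bar\delta,N,\{N_k\}$ and $\{\eta_k\}$ be arbitrary admissible parameters. For every sufficiently small $c>0$ there are a function $f:\mathbf R^3\to\mathbf R$ with Lipschitz Hessian and a run of Algorithm 1 satisfying (H1)–(H3) such that:*

(a) *$B_k$ takes only two values, and only $O(\log k)$ of the first $k$ iterations are updates;*

(b) *$\|g_k\|=\Theta(1/k)$;*

(c) *the limit points of $\{x_k\}$ form a simple closed curve.*

As in [10,11], we prescribe the run first and interpolate afterwards. We use the following special case of Whitney's extension theorem [15, Chapter VI, Theorem 4]. Let $E\subset\mathbf R^n$ be bounded, and let affine functions $A_x$, $x\in E$, satisfy

$$|A_x(x')-A_{x'}(x')|\le C\|x-x'\|^3,\qquad\|\nabla A_x-\nabla A_{x'}\|\le C\|x-x'\|^2 \tag{16}$$

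for all $x,x'\in E$. Then some bounded function with Lipschitz Hessian has the same value and gradient as $A_x$ at each $x\in E$.

**Proof of Theorem 4.1.** *Step 1: two updates that undo each other.* Fix $\xi\in(0,1)$ with $4N\xi<\min\{\mu_1/2,\beta\}$. Set

$$v=(1,-1,1)^T,\qquad u=v+(2+\xi)(0,1,7)^T,\qquad\Lambda=1+12\sqrt2\,(2+\xi)/c,$$

$$D=\operatorname{diag}(0,1,\Lambda),\qquad B^u=D+uu^T,\qquad B^v=D+2vv^T.$$

Both $B^u$ and $B^v$ are positive definite, and $\Lambda\to\infty$ as $c\to0$. We use two kinds of update, each at a scale $\zeta>0$.

*Type I.* The matrix is $B^u$, the gradient is $-\zeta u$ and the radius is $\zeta$. Thus $d=\zeta e_1$ and $p=\zeta^2/2$. The data at $x$, $x+d/2$ and $x+d$ are those of a quadratic with Hessian $2vv^T$. Hence $f(x+d)=f(x)$ and $f(x+d/2)=f(x)-\zeta^2/4$. Provided that

$$R_k-f_k<\zeta^2\min\{\mu_1/2,\beta\}, \tag{17}$$

the trial step is rejected and $\alpha=1/2$. The new matrix, gradient and radius are $B^v$, $\zeta(v-u)$ and $c\zeta/2$.

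*Type II.* The matrix is $B^v$, the gradient is $-2\zeta v$ and the radius is $\zeta$. Thus $d=\zeta e_1$ and $p=\zeta^2$. The data are those of a quadratic with Hessian $uu^T$, so $\hat\rho\ge3/2$. The new matrix and gradient are $B^u$ and $\zeta(u-2v)$.

*Step 2: the adjacent states.* At scale 1, define four states as in the table. In each, $d^{(j)}=-(B+\lambda I)^{-1}g$, the radius is $\delta^{(j)}=\|d^{(j)}\|$, and $p^{(j)}$ is the predicted reduction.

| $j$ | position | $B$ | $g$ | $\lambda$ | $d^{(j)}$ is orthogonal to |
|---|---|---|---|---|---|
| 1 | before type I | $B^u$ | $-u$ | $\lambda'$ | $v$ |
| 2 | after type I | $B^v$ | $v-u$ | $(\Lambda-7)/6$ | $v$ |
| 3 | before type II | $B^v$ | $-2v$ | $\lambda'$ | $u$ |
| 4 | after type II | $B^u$ | $u-2v$ | $\lambda''$ | $u$ |

Here $\lambda'$ and $\lambda''$ are roots of, respectively,

$$u^T(D+\lambda I)^{-1}v=\frac1\lambda-\frac{1+\xi}{1+\lambda}+O(\Lambda^{-1}),$$

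$$u^T(D+\lambda I)^{-1}(2v-u)=\frac1\lambda-\frac{(1+\xi)(3+\xi)}{1+\lambda}+O(\Lambda^{-1}).$$

For large $\Lambda$ we can choose them with $\lambda'\to1/\xi$ and $\lambda''\to1/(2+4\xi+\xi^2)$.

The Sherman–Morrison formula shows that $d^{(1)}$ and $d^{(3)}$ are positive multiples of $(D+\lambda'I)^{-1}u$ and $(D+\lambda'I)^{-1}v$. Direct substitution gives

$$d^{(2)}=\frac{6(2+\xi)}{\Lambda-1}(0,1,1)^T,\qquad d^{(4)}=(D+\lambda''I)^{-1}(2v-u).$$

This verifies the last column of the table. It also gives $\delta^{(2)}=c/2$ and $\delta^{(4)}\ge1/\lambda''>1$. In states 1 and 3 the unconstrained step is $e_1$ and $\lambda'>0$, so $\delta^{(1)},\delta^{(3)}<1$. Since $u^T(D+\lambda'I)^{-1}u\to\xi(2+\xi)$, we have for large $\Lambda$

$$0<u^Td^{(1)}<4\xi. \tag{18}$$

As $\Lambda\to\infty$, the numbers $\delta^{(j)}$ and $p^{(j)}$ have finite positive limits for $j=1,3,4$. In contrast, $\delta^{(2)}=O(1/\Lambda)$ and

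$$2p^{(2)}=\tfrac16(5\Lambda-11)(\delta^{(2)})^2=O(1/\Lambda).$$

Put $\ell=\Lambda^{-1/4}$. For all sufficiently small $c$ we obtain

$$\delta^{(2)}<\ell\delta^{(3)},\qquad p^{(2)}<\ell^2p^{(3)},\qquad\ell\delta^{(4)}<\delta^{(1)}/8,\qquad\ell^2p^{(4)}<p^{(1)}/64, \tag{19}$$

$$2p^{(j)}<\Lambda(\delta^{(j)})^2\qquad(j=2,4). \tag{20}$$

Fix such a $c$. Constants below may depend on it.

*Step 3: a guiding spiral.* Let $w=u\times v$, and let $\pi$ be the orthogonal projection onto $w^\perp$. The vectors $d^{(1)},d^{(2)}$ are orthogonal to $v$ and have positive inner product with $u$. So their projections point in the same direction. The same holds for $d^{(3)},d^{(4)}$, with $u$ and $v$ exchanged. Also $\pi e_3\ne0$.

We can therefore choose a continuous 1-periodic curve $\Gamma$, smooth except for corners at $\frac12\mathbf Z$, and $h\in(0,1/16)$ with the following properties.

* The projection $\pi\Gamma$ is a smooth, regular, simple closed curve.
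* On $(-2h,0)$, $(0,2h)$, $(\frac12-2h,\frac12)$ and $(\frac12,\frac12+2h)$, the derivative $\Gamma'$ is a constant positive multiple of $d^{(1)},d^{(2)},d^{(3)},d^{(4)}$, respectively.
* Within $2h$ of $\frac14$, and within $2h$ of $\frac34$, it is a constant positive multiple of $e_3$.

To obtain it, deform a circle in $w^\perp$ near four points so that it has straight pieces in the prescribed directions, and then choose the component along $w$.

Let $\sigma(t)>0$ be smooth and nonincreasing, with $\sigma(t+1)=\sigma(t)/2$, and constant within $2h$ of each point of $\frac14\mathbf Z$. Put

$$X(t)=\Gamma(t)+\sigma(t)w,\qquad z(t)=X'(t)/\|X'(t)\|,$$

using right derivatives at the corners.

*Step 4: data along the spiral.* Let $B(t)=B^v$ on $[0,\frac12)$ and $B(t)=B^u$ on $[\frac12,1)$. On the four quarters of $[0,1)$, let $\Delta(t)$ equal

$$\delta^{(2)},\qquad\ell\delta^{(3)},\qquad\ell\delta^{(4)},\qquad\delta^{(1)}/8.$$

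Let $P(t)$ rise from $p^{(2)}$ to $\ell^2p^{(3)}$ on the first half, and from $\ell^2p^{(4)}$ to $p^{(1)}/64$ on the second. On each half we take $P$ continuous and piecewise linear, constant within $h$ of the endpoints, and strictly increasing elsewhere. By (19) and (20), we can also arrange that $2P<\Lambda\Delta^2$ within $2h$ of $\frac14$ and $\frac34$. Extend these functions by

$$B(t+1)=B(t),\qquad\Delta(t+1)=\Delta(t)/8,\qquad P(t+1)=P(t)/64.$$

Define the following functions of $t$:

$$b=z^TBz,\qquad r=\min\{\Delta,\sqrt{2P/b}\},\qquad\lambda=\frac P{r^2}-\frac b2,\qquad d=rz,\qquad g=-(B+\lambda I)d.$$

By (5), $d$ solves the subproblem with data $(g,B,\Delta)$, and its predicted reduction is $P$. Next to the corners, these data are the four states of Step 2 at the appropriate scales. Near the jumps of $\Delta$ at $\frac14$ and $\frac34$ we have $b\ge\Lambda$. There $r<\Delta$, so the jumps affect neither $g$ nor $d$.

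Let $\zeta(t)=8^{-\lfloor t\rfloor}$. Then $r$ and $\|g\|$ are $\Theta(\zeta)$. On each half-period, $g$ and $d$ are Lipschitz with constant $O(\zeta)$.

*Step 5: the run.* Start from a large integer $t_0$. The constants in the estimates of Steps 5 and 6 do not depend on it. An *ordinary* iteration has

$$(g_k,B_k,\delta_k,s_k)=(g,B,\Delta,d)(t_k),\qquad t_{k+1}=t_k+r(t_k)/\|X'(t_k)\|.$$

If this value would reach or pass the next corner $t^*$, set $t_{k+1}=t_{k+2}=t^*$ instead. Iteration $k+1$ is then of type I at scale $\zeta(t^*)$ if $t^*$ is an integer, and of type II at scale $\ell\zeta(t^*)$ otherwise. Iteration $k+2$ is ordinary again. Write $\zeta_k=\zeta(t_k)$.

We check that every ordinary iteration is a skip. If it immediately precedes an update, then $y_k=0$. Otherwise there are two cases.

*Case 1.* The interval $[t_k,t_{k+1}]$ lies within $2h$ of $\frac14\mathbf Z$. Then $z$ is constant, and $-g^Tz=P/r+rb/2$ is nondecreasing in $t$. Hence $s_k^Ty_k\le0$.

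*Case 2.* In the remaining case the interval stays more than $h$ away from $\frac14\mathbf Z$. The radius is constant, and $p_{k+1}-p_k\ge\zeta_k^3/C$. Since $d_{k+1}$ is feasible for subproblem $k$, we have $p_k\ge p_{k+1}+y_k^Td_{k+1}$. Hence

$$s_k^Ty_k\le p_k-p_{k+1}+\|y_k\|\|d_{k+1}-d_k\|\le-\zeta_k^3/C+O(\zeta_k^4)<0.$$

Now define the points and function values by

$$x_k=X(t_k)-\sum_{j\ge k}\big[s_j-X(t_{j+1})+X(t_j)\big],\qquad f_k=-\tfrac12\sum_{j\ge k}(g_j+g_{j+1})^Ts_j.$$

A period contains $\Theta(1/\zeta)$ iterations. The terms of both series are $O(\zeta^2)$, except for four terms per period in the first series, which are $O(\zeta)$. Thus

$$x_{k+1}-x_k=s_k,\qquad x_k=X(t_k)+O(\zeta_k),\qquad f_k=O(\zeta_k). \tag{21}$$

At an ordinary iteration, $f_k-f_{k+1}\ge-g_k^Ts_k\ge p_k$, so $\hat\rho_k\ge1$. At the updates, the values agree with Step 1. The values $f_k$ decrease, and the $N$ iterations before a type I update are in state 1. At that update, therefore, $R_k-f_k\le N\zeta_k^2u^Td^{(1)}$, and (18) gives (17).

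By Step 2 and (19), the radius decreases only at type I updates, where it takes the required value. It stays below $\bar\delta$ when $t_0$ is large. The data thus obey all the rules of Algorithm 1.

*Step 6: interpolation.* Let

$$\phi(x)=\chi_1(x)\big(v^T(x-\Gamma(0))\big)^2+\tfrac12\chi_2(x)\big(u^T(x-\Gamma(\tfrac12))\big)^2.$$

Here $\chi_1,\chi_2$ are smooth cutoff functions equal to 1 near $\Gamma(0)$ and $\Gamma(\frac12)$, respectively. Their supports are disjoint, and so small that $X$ meets each of them only on the straight pieces adjacent to the corresponding corner.

Since $w\perp u,v$, the last column of the table shows that $\phi$ and $\nabla\phi$ vanish along $X$. Differentiating gives $\nabla^2\phi(X(t))z(t)=0$. Put

$$A_k(x)=f_k-\phi(x_k)+(g_k-\nabla\phi(x_k))^T(x-x_k).$$

We claim that

$$\begin{gathered}|A_k(x_k)|+\|\nabla A_k\|=O(\zeta_k),\qquad \|\nabla A_{k+1}-\nabla A_k\|=O(\zeta_k^2),\\ |(A_{k+1}-A_k)(x_{k+1})|=O(\zeta_k^3).\end{gathered} \tag{22}$$

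The first bound follows from (21). For the second, compare $y_k$ with $\nabla\phi(x_{k+1})-\nabla\phi(x_k)$. Both are $O(\zeta_k^2)$ at an ordinary iteration, and they are equal at an update. The third bound follows from the second and the trapezoidal rule for $\phi$.

We verify (16) for $x_i$ and $x_k$ with $i<k$. Fix a small $h_0\in(0,h)$.

Suppose first that $t_k-t_i\le h_0$. The directions of $s_i,\dots,s_{k-1}$ then have inner product at least $1/C$ with a common unit vector. This vector is $z(t_i)$ if $[t_i,t_k]$ contains no corner, and $u/\|u\|$ or $v/\|v\|$ otherwise. Hence $\|x_k-x_i\|\ge(k-i)\zeta_i/C$. Summing (22) bounds the two left sides of (16) by $C(k-i)^2\zeta_i^3$ and $C(k-i)\zeta_i^2$, as required.

Suppose next that $t_k-t_i>h_0$. Write $t_k=t_i+j+\vartheta$ with an integer $j\ge0$ and $|\vartheta|\le\frac12$. Projection by $\pi$ gives $\|X(t_k)-X(t_i)\|\ge|\vartheta|/C$. If $j=0$, then $\vartheta>h_0$. If $j\ge1$, the distance is also at least $\frac12\sigma(t_i)\|w\|-C|\vartheta|$. Since $\sigma=\Theta(\zeta^{1/3})$, (21) yields in both cases

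$$\|x_k-x_i\|\ge\zeta_i^{1/3}/C.$$

Now (16) follows from the first bound in (22).

Finally, attach the function $A_k$ also to each rejected trial point $x_k+d_k$. For the iterates with $|t_i-t_k|\le h_0$ we have $v^T(x_i-x_k)\in\{0,\zeta_k/2\}$, whereas $v^Td_k=\zeta_k$. The trial point is thus at distance at least $\zeta_k/C$ from all other interpolation points, and at distance $\zeta_k$ from $x_k$. It inherits (16) from $x_k$ by the triangle inequality.

Let $\psi$ be the Whitney extension. Let $\psi_0\ge0$ be smooth, zero on a ball containing all interpolation points, and equal to $\|x\|^2$ far away. Then $f=\phi+\psi+\psi_0$ is coercive and has Lipschitz Hessian. It reproduces all the prescribed data, including $f(x_k+d_k)=f_k$ at type I updates.

Period $j$ contains $\Theta(8^j)$ iterations and two updates, and its gradients have norm $\Theta(8^{-j})$. This proves (a) and (b). By (21), the limit set is the image of $\Gamma$, which proves (c). □

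## 5. Conclusions

Under the assumptions of [1], and with exact subproblem solutions, the frequency of skipped BFGS updates depends on the radius rule. With the enlargement (H4), skips have density zero and the iterates converge R-superlinearly. If the Hessian is also Hölder continuous, the skips are finite in number and the convergence is Q-superlinear. With optional enlargement, $\rho=1/2$ and small $c$, almost every update can be skipped and the iterates can circle forever.

As in [1], (H2) and (H3) are assumptions on the run, and we do not claim that (3) guarantees them. We have not settled the case in which the radius must grow only after steps that reach the boundary. Nor have we settled whether infinitely many skips can occur under (H1)–(H4) when the Hessian is merely continuous.
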